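# A Polynomial-Time Logarithmic Approximation for Regret-Based LTL Planning with Possible Walls Met in a Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-regret path planning for co-safe linear temporal logic (LTL) tasks in partially-known maps. The existing exact method solves a game that is exponential in the number of unknown regions. We consider uncertainty caused by possible walls, meaning that every region has a least and a greatest set of possible successors. Suppose that a schedule fixes the order and the task phase in which $k$ unknown regions may be consulted. We compute a strategy whose regret is at most $O(\log k)$ times that of any strategy following the schedule, in time polynomial in the sizes of the map and the task automaton. The strategy stores no past observations. For reachability in acyclic maps, and in maps whose unknown regions are farther apart than the optimal regret, the guarantee holds against all strategies. We also show that the exact problem is PSPACE-complete already in the acyclic case. On general directed maps, the optimal regret has no polynomial-factor approximation unless P = NP.

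## 1 Introduction

Temporal logic is a standard language for robot missions [1]. When the map is known, an optimal plan for a co-safe LTL (scLTL) task is a shortest path in the product of the map and a task automaton. When some passages may be blocked, the robot must also decide which ones are worth inspecting.

Zhao, Zhu, Feng and Yin [2] proposed to make this decision by minimizing *regret*, the worst-case difference between the cost paid and the best cost in hindsight; see also [3]. This criterion needs no probabilities and still rewards exploration. Their algorithm is polynomial in the size of a game arena that records everything the robot has learned. That arena, however, is exponential in the number of unknown regions. Recent work on a multi-robot variant addresses scalability by branch-and-bound with a heuristic regret estimate [4]. The question considered here is whether near-minimal regret can be guaranteed without enumerating the robot's possible knowledge.

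The following example shows the difficulty. A corridor $u_0u_1\cdots u_k$ has steps of cost 1, and the target is reached from $u_k$ at cost 3. The $i$-th step can be replaced by two unit steps through a side room, which may have a door to the target of cost $k+1-i$. Never entering a room has regret 2. Now plan backward, choosing each move to minimize the regret of the remaining journey. If $j$ later rooms will be inspected, entering the current room has regret $j+1$ and skipping it has regret $j+2$. Hence every room is entered, and the regret is $k$. On the other hand, if the doors saved $k^2$ instead of 2, never entering would be suboptimal by a factor of at least $k$.

In this paper, we give a polynomial-time $O(\log k)$-approximation under two conditions: the uncertainty consists of possible walls, and the unknown regions are consulted according to a fixed schedule. The schedule costs nothing for reachability in acyclic maps, or in maps with well-separated unknown regions. The algorithm first computes a potential that is at most twice the optimal regret. It then repeatedly moves to the region that best trades a decrease of this potential against the opportunities given up on the way. The main work is to show that the opportunities given up accumulate only logarithmically. To the best of our knowledge, no sublinear approximation ratio was known for this problem, even on acyclic maps.

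Regret in graph games was studied by Filiot, Le Gall and Raskin [5]. Hunter, Pérez and Raskin [6] considered positional adversaries, which correspond to fixed unknown maps, and proved PSPACE upper bounds and hardness results. The ratio version of our problem is the Canadian traveller problem of Papadimitriou and Yannakakis [7]. For a non-adaptive path with interval costs, the midpoint rule approximates regret within a factor 2 [8], but it has no bounded ratio in a two-stage model [9]. We borrow three techniques. Our relaxation, in which the agent sees one competitor, is in the spirit of token games [10]. Our analysis uses a balanced tree, as in the merge-and-reduce method [11]. We also reweight costs by distances, as in [12].

Section 2 states the problem. Section 3 builds a polynomial-size arena, and Section 4 presents the algorithm and its guarantee. Section 5 compares with unrestricted strategies and gives the hardness results. Section 6 concludes. All proofs are in the appendices.

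## 2 Planning in Partially-Known Environments

### 2.1 Partially-Known Weighted Transition Systems

We use the model of [2]. A *partially-known weighted transition system* (PK-WTS) is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$. Here $X$ is the set of regions, $x_0$ is the initial region, $w$ gives nonnegative integer transition costs in binary, and $L:X\to2^{\mathcal{AP}}$ is the labeling. The explicitly listed family $\Delta(x)\subseteq 2^X$ contains the possible successor sets of $x$, called *patterns*. A region is *unknown* if it has more than one pattern. The region $x_0$ is known.

An *environment* $T$ selects one pattern for each region, and all combinations are possible. The agent observes the pattern of a region on arrival. We make the following assumption throughout.

**Assumption 1 (Possible Walls).** Every $\Delta(x)$ has a least element $\bot$ and a greatest element $\top$ under inclusion.

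This holds, for example, when each uncertain transition may be present or absent independently of the others. Transitions in $\bot$ exist in every environment and are called *certain*.

### 2.2 Strategy and Regret

The scLTL task $\phi$ is given by a deterministic finite automaton $\mathcal A$ accepting its good prefixes. A *product state* $(x,q)$ consists of the current region and the automaton state reached on the labels seen so far. We assume that the initial product state is not accepting.

A strategy maps each history to a move or stops. It is *winning* if it stops at an accepting product state in every environment. We assume that a winning strategy exists, which means that the task can be completed by certain transitions.

Let $\mathrm{opt}(T)$ be the least cost of a path in $T$ that completes the task. This is the best response used by the algorithm of [2]. The regret of a winning strategy $\xi$ is
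$$\mathrm{reg}(\xi)=\max_T\big(\mathrm{cost}(\xi,T)-\mathrm{opt}(T)\big),$$
and $R$ denotes its minimum over all winning strategies.

### 2.3 Problem Formulation

**Definition 1 (Schedule).** A *schedule* is a sequence $\mathcal S=(x_1,q_1)\cdots(x_k,q_k)$, $k\ge1$, of non-accepting product states whose regions are unknown and pairwise distinct. A strategy *follows* $\mathcal S$ if its runs can be cut into pieces at visits to scheduled states, with strictly increasing indices, so that

1. all transitions of a piece, except possibly the first, are certain; and
2. each piece is determined by the patterns observed at the cuts before it.

Such a strategy chooses adaptively which scheduled states to consult, and it may remember all their patterns. It may also backtrack, and it may cross any region by certain transitions. Let $R_{\mathcal S}$ be the least regret of a winning strategy following $\mathcal S$. The benchmark $\mathrm{opt}(T)$ is not restricted by the schedule.

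**Problem 1.** Given $\mathbb T$, $\mathcal A$ and $\mathcal S$, find in polynomial time a winning strategy whose regret is within a small factor of $R_{\mathcal S}$.

## 3 Schedule-Based Game Arena

### 3.1 Construction of the Arena

The *nodes* of the arena are $0,1,\dots,k$ and $t=k+1$. Node $0$ stands for the initial product state, node $v\in\{1,\dots,k\}$ for $(x_v,q_v)$, and $t$ for the set of accepting states. A *position* is a pair $s=(v,o)$, where $v<t$ and $o$ is a pattern of the region of $v$. The unique position at node $0$ is $s_0$.

For $u>v$, let $\hat w((v,o),u)\in\mathbb N\cup\{\infty\}$ be the least cost of a product path from $v$ to $u$ whose first transition is in $o$ and whose other transitions are certain. We delete every node $v$ with $\hat w((v,\bot),t)=\infty$.

Let $\mathrm{lo}(v)$ be the $\hat w$-distance from $v$ to $t$ when all patterns are $\top$. For $s=(v,o)$, define
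$$c(s,u)=\hat w(s,u)+\mathrm{lo}(u)-\mathrm{lo}(v),\qquad \lambda(s)=\min_u c(s,u),\qquad e(s,u)=c(s,u)-\lambda(s).$$
Thus the cost $c$ of a step has two parts. The part $\lambda$ is forced by the observation, and the *excess* $e$ is chosen by the agent.

Put $D(v,u)=c((v,\bot),u)$ for $u>v$, and $D(v,v)=0$. The construction gives:

- **(C1)** $0\le c((v,\top),u)\le c((v,o),u)\le D(v,u)$, and $D(v,t)<\infty$;
- **(C2)** $c(s,z)\le c(s,u)+D(u,z)$ for $s=(v,o)$ and $v<u\le z$;
- **(C3)** $\lambda(v,\top)=0$.

Here (C2) follows by concatenating paths. The analysis of the arena uses only these three properties and integrality.

### 3.2 Strategies and Plays in the Arena

A *route* $\pi$ is a nonempty sequence of positions followed by a final node, with strictly increasing nodes and finite step costs. We write $c(\pi)$ and $e(\pi)$ for its total cost and excess, and $\pi[u,z]$ for its part between nodes $u$ and $z$. We use the following terms.

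- A route is *complete* if it ends at $t$.
- It is *open* if all its patterns after the first are $\top$. An open route from $s$ satisfies $c(\pi)=\lambda(s)+e(\pi)$.
- Its *anchor* $a(\pi)$ is its last position with a pattern other than $\top$, or its first position if there is none.
- It is *compatible with* a route $Q$ if, at each node where both have a pattern, the pattern of $\pi$ is $\top$ or equals that of $Q$.

An arena strategy chooses the next node from the positions seen so far. A *play* is any route that follows the strategy, and it need not be complete. Regret in the arena is measured against the cheapest complete route in the same environment. It is the same for $c$ as for $\hat w$. Let $R^\circ$ be the least arena regret from $s_0$.

**Lemma 1.** We have $R^\circ\le R_{\mathcal S}$. Moreover, an arena strategy with regret $\rho$ unfolds into a winning strategy that follows $\mathcal S$ and has regret at most $\rho+R_{\mathcal S}$.

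The arena is small, but regret in it still depends on the history. Every alternative that the agent has passed up may later turn out to be the best response.

## 4 Game-Based Synthesis Algorithm

### 4.1 A Computable Potential

Fix an integer $B$. We define a potential $y(s)\in\{0,\dots,B\}\cup\{\infty\}$ by backward induction on the node of $s$. For nodes, we put $y(t)=0$ and $y(v)=\max_o y(v,o)$.

**Definition 2 (Exposure).** For a position $a=(v,o)$ and a node $z>v$, let
$$g(a,z)=\max\Big\{y(z),\ \max_Q\ \min_{u\in Q,\ u\ge z}\big[D(z,u)+y(u)-e(Q[v,u])\big]\Big\},$$
where $Q$ ranges over the complete open routes from $a$. Let $G(a,z)=e(a,z)+g(a,z)$.

Intuitively, $g(a,z)$ is small if, from $z$, every route available at $a$ can still be joined cheaply, by certain transitions, at a node of low potential.

The potential comes from a game against one visible *rival*, who represents the best response. Let the agent be at node $z$ and the rival at node $r$. The one who is behind moves next. When they meet, they receive the same pattern, and the rival moves first. The game also records the agent's anchor $a$ and a remaining allowance $\beta\in\{0,\dots,B\}$ for its excess.

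Write $a\circ s=a$ if $s$ has pattern $\top$, and $a\circ s=s$ otherwise. Define
$$V(\beta,a,s,r)=\min_z\big\{c(s,z)+U(\beta-e(s,z),a,z,r)\ :\ e(s,z)+g(a,z)\le\beta\big\},\tag{1}$$
$$U(\beta,a,z,r)=\begin{cases}
\max_{r'}\big[U(\beta,a,z,r')-c((r,\top),r')\big], & r<z,\\[2pt]
\max_{s=(z,o)}V(\beta,a\circ s,s,r), & z<r,\\[2pt]
\max\Big\{y(z),\ \max_{s=(z,o),\,r'}\big[V(\beta,a\circ s,s,r')-c(s,r')\big]\Big\}, & z=r<t,\\[2pt]
0, & z=r=t,
\end{cases}\tag{2}$$
$$y(s)=\min\Big\{b\in\{0,\dots,B\}:\ \max_r\big[V(b,s,s,r)-c(s,r)\big]\le b\Big\}.\tag{3}$$
Only steps of finite cost are considered, and $\min\emptyset=\infty$.

Equations (1)–(2) are backward induction for the following payoff. If the agent has no allowed move, it pays $\infty$. Otherwise it pays the maximum, over all meeting nodes $z$, of its cost so far minus the rival's cost so far plus $y(z)$. The right side of (3) uses $y$ only at later nodes, so the definition is not circular.

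### 4.2 Strategy Synthesis

Set
$$d=\lceil\log_2k\rceil+1,\qquad \varepsilon=\frac1{2d},\qquad K=10d+4.$$
We use the positional strategy
$$\sigma(s)\in\arg\min_z\big[y(z)+\varepsilon\,G(s,z)\big].\tag{4}$$
At positions with $y(s)=\infty$, we let $\sigma(s)=t$. The small weight on $G$ is essential. The agent accepts up to $1/\varepsilon$ units of immediate loss for each unit by which the potential falls. The analysis uses this to show that no node of much lower potential is ever left within cheap reach.

**Algorithm 1 (Approximate Regret-Minimizing LTL Planning).**

*Input:* $\mathbb T$, $\mathcal A$ and $\mathcal S$.

1. Build the arena and set $B=2(k+1)(4K+3)$.
2. For $\mu=1,2,4,\dots$, compute $g$ and $y$ for the costs $\lceil c/\mu\rceil$, with $\lambda$, $e$ and $D$ derived from these costs. Stop at the first $\mu$ with $y(s_0)<\infty$.
3. Define $\sigma$ by (4) for these costs.
4. Return $\sigma$, with each step replaced by a product path attaining $\hat w$.

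Rounding up preserves (C1)–(C3), so the results below apply to each rounded arena.

### 4.3 Properties of the Proposed Algorithm

First, the potential bounds the optimal regret from below, up to a factor 2.

**Lemma 2.** If $2R^\circ\le B$, then $y(s_0)\le2R^\circ$. Consequently, $y(s_0)\le 2R^\circ$ whenever $y(s_0)$ is finite.

Next, the potential provides a good response to any single route. Let $y(s)<\infty$. We call a strategy from $s$ *admissible* if each of its plays $\pi$, with final node $z$, satisfies
$$e(\pi)+g(a(\pi),z)\le y(s).\tag{5}$$

**Lemma 3.** Let $s=(v,o)$ with $y(s)<\infty$, and let $Q$ be a complete route from $s$. There is an admissible strategy from $s$, called a *response to $Q$*, such that every play $\pi$ that is compatible with $Q$ and ends at a node $z\in Q$ satisfies
$$c(\pi)\le c(Q[v,z])+y(s)-y(z).\tag{6}$$

Different routes need different responses, and the agent does not know which route will be best. The central fact is that $\sigma$ keeps up with all of them.

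Let $P=s_0s_1\cdots s_m\,t$ be a complete play of $\sigma$, with $s_i=(v_i,o_i)$.

**Definition 3 (Shadowing).** A route $\pi$ from $s_i$ *shadows $[i,j]$ with loss $\ell$* if it ends at a node $z>v_j$, each of its positions has pattern $\top$ or is one of $s_i,\dots,s_j$, and
$$c(P[v_i,v_j])+c(s_j,z)\le c(\pi)+\ell.\tag{7}$$

In other words, after following $P$ up to $s_j$, the agent could still join $\pi$ with delay at most $\ell$.

**Proposition 1.** If $y(s_0)<\infty$, then every admissible strategy from $s_0$ has a play that shadows $[0,m]$ with loss $(8d+2)\,y(s_0)$.

Applying this to a response to the best route in hindsight bounds the regret of $\sigma$.

**Proposition 2.** The arena regret of $\sigma$ is at most $K\,y(s_0)$.

Combining these results gives the main theorem.

**Theorem 1.** Let $\mathbb T$ satisfy Assumption 1, and let $\mathcal S$ be a schedule of length $k$. Algorithm 1 runs in time polynomial in the sizes of $\mathbb T$ and $\mathcal A$. It returns a winning strategy $\xi$ that follows $\mathcal S$ and satisfies
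$$\mathrm{reg}(\xi)\le\big(20\lceil\log_2k\rceil+30\big)\,R_{\mathcal S}.$$
Each piece of a run of $\xi$ depends only on the state where the piece starts and the pattern observed there.

**Remark 1.** The theorem also bounds the value of memory. Among strategies that follow a schedule, forgetting all past observations increases the optimal regret by a factor of at most $O(\log k)$. We have not optimized the constants.

## 5 Unrestricted Strategies and Hardness

### 5.1 When the Schedule Costs Nothing

Consider the product of $\mathcal A$ with the map in which all patterns are $\top$, stopped at accepting states. Call a non-accepting product state *useful* if it lies on a path from the initial state to an accepting state. Call the instance *ordered* if each unknown region occurs in at most one useful state, and no two of these states are reachable from each other. For example, every acyclic map is ordered for the task $\lozenge\,\mathsf{target}$.

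**Corollary 1.** Suppose that Assumption 1 holds and there are $k\ge1$ unknown regions. A winning strategy with regret at most $(20\lceil\log_2k\rceil+30)R$ can be computed in polynomial time in each of the following cases:

1. the instance is ordered;
2. $\phi=\lozenge\,\mathsf{target}$, and every possible path from one unknown region to another costs more than $R$.

The second case allows cycles, and the algorithm need not know $R$. In particular, for reachability with positive costs and possible walls, it finds a regret-free strategy on any map that has one.

### 5.2 Hardness

The next result explains why we use both approximation and an order.

**Theorem 2.** Let $\phi=\lozenge\,\mathsf{target}$, and let each unknown region have exactly one uncertain transition.

1. On acyclic maps, deciding whether $R$ is at most a given integer is PSPACE-complete.
2. On general directed maps with positive costs, no polynomial-time algorithm approximates the value $R$ within a factor polynomial in $|X|$, unless P = NP.

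The proof of the second part uses directed disjoint paths, an idea applied to regret in [6].

## 6 Conclusions

For maps with possible walls, we showed that the least regret attainable under a schedule can be approximated within $O(\log k)$ in polynomial time, without recording the agent's knowledge. On ordered instances, where exact optimization is PSPACE-hard, this approximates the unrestricted optimum. We do not know whether a constant factor is possible. The cases of undirected maps with closely spaced unknown regions, and of pattern families that violate Assumption 1, are not settled here.

## Appendix A. Proof of Lemma 1

Let $\mathrm{opt}^\circ(T)$ be the least $\hat w$-cost of a complete route from $s_0$ with the patterns of $T$. Each such route unfolds into a path of $T$ that completes the task at the same cost. Hence $\mathrm{opt}(T)\le\mathrm{opt}^\circ(T)$. Since the scheduled regions are distinct, every assignment of patterns to nodes comes from some $T$.

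Let $\xi$ attain $R_{\mathcal S}$. It never cuts at a deleted node. Indeed, if that node and all later ones had pattern $\bot$, then $\xi$ would complete the task from it by certain transitions.

Replacing each piece by one step therefore gives an arena strategy whose $\hat w$-cost in $T$ is at most $\mathrm{cost}(\xi,T)\le\mathrm{opt}(T)+R_{\mathcal S}$. This proves $R^\circ\le R_{\mathcal S}$. It also proves $\mathrm{opt}^\circ(T)\le\mathrm{opt}(T)+R_{\mathcal S}$, which gives the second claim. ∎

## Appendix B. Proof of Lemma 2

For an arena strategy $\xi$ from a position $s$, let $\rho$ be its regret and $E$ the largest excess of its plays.

We first show that $E\le\rho$. Given a complete play $\pi$, take the environment with the patterns of $\pi$ on its nodes and $\top$ elsewhere. By (C3), a route that always takes a step of excess zero costs at most $\sum_{s'\in\pi}\lambda(s')=c(\pi)-e(\pi)$. Hence $e(\pi)\le\rho$.

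It now suffices to prove the following claim, by backward induction on the node of $s$:

> If $b:=\rho+E\le B$, then $y(s)\le b$.

For a play $\pi$ ending at $z$, let $\rho_\pi$ and $E_\pi$ be the regret and the largest excess of the continuation of $\xi$ from $z$. Both are maximized over the pattern at $z$, and both are zero if $z=t$. Clearly,
$$e(\pi)+E_\pi\le E.\tag{8}$$
Suppose that a route $Q$ starts at a position $(v,o)$ of $\pi$ and ends at $z$, and that $\pi$ is compatible with $Q$. Then
$$c(\pi[v,z])-c(Q)+\rho_\pi\le\rho.\tag{9}$$
To see this, use the patterns of $\pi$ on its nodes, $\top$ on the other nodes before $z$, and patterns attaining $\rho_\pi$ from $z$ on. In this environment, following the nodes of $Q$ costs at most $c(Q)$. Compare $\xi$ with the route that follows $\pi$ to $v$, then $Q$, and then a cheapest route from $z$.

Taking $Q=\pi$ in (9) gives $\rho_\pi\le\rho$. So the induction hypothesis applies to the continuation, and
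$$y(z)\le\rho_\pi+E_\pi.\tag{10}$$

Let the agent play $\xi$ in the game (1)–(2), starting with allowance $b$.

*Every move is allowed.* We must show that $e(\pi)+g(a,z)\le b$, where $a=a(\pi)=(v,o)$. By (8) and (10), $e(\pi)+y(z)\le b$.

Now let $Q$ be a complete open route from $a$. Extend $\pi$ by showing $\bot$ to $\xi$ until it reaches a node $u\ge z$ of $Q$; possibly $u=z$. Call the resulting play $\pi'$. It is compatible with $Q[v,u]$, because its patterns strictly between $v$ and $z$ are $\top$, and its added positions are not on $Q$.

By (C2), $c(\pi'[v,u])\ge\lambda(a)+D(z,u)$. Also $c(Q[v,u])=\lambda(a)+e(Q[v,u])$. So (9) gives
$$D(z,u)-e(Q[v,u])+\rho_{\pi'}\le\rho.$$
Add $e(\pi)+E_{\pi'}\le E$ and apply (10) to $\pi'$. We obtain
$$e(\pi)+D(z,u)+y(u)-e(Q[v,u])\le b,$$
as required.

*Every meeting has payoff at most $b$.* The player who is behind always moves, so the two meet at every common node of their routes and have the same pattern there. At a meeting node $z$, let $\pi$ and $Q$ be the routes of the agent and the rival. By (9) and (10),
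$$c(\pi)-c(Q)+y(z)\le\rho+E_\pi\le b.$$

Hence $b$ satisfies the condition in (3). ∎

## Appendix C. Proof of Lemma 3

Let $b=y(s)$. The strategy simulates the game (1)–(2) with initial allowance $b$, and always chooses a minimizer in (1). The simulated rival follows the nodes of $Q$. There is one exception: if the pattern at a meeting is neither $\top$ nor that of $Q$, the rival goes to $t$. This step has finite cost by (C1).

After a play $\pi$ ending at $z$, let the rival be at $r$, having paid $c_r$. By (3) and induction along the simulation,
$$c(\pi)-c_r+U\big(b-e(\pi),a(\pi),z,r\big)\le b.\tag{11}$$
In particular, all values encountered are finite, so an allowed move always exists. The constraint in (1) is then exactly (5).

Suppose that $\pi$ is compatible with $Q$ and $z\in Q$. The exception has not occurred, and so far the rival has only left nodes smaller than $z$. It therefore advances along $Q$ until $r=z$. By (C1), $c_r\le c(Q[v,z])$. Since $U(\cdot,\cdot,z,z)\ge y(z)$, inequality (11) gives (6). ∎

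## Appendix D. Proof of Proposition 1

Put $v_{m+1}=t$, $b_i=y(s_i)$, $b_{m+1}=0$ and $G_i=G(s_i,v_{i+1})$. By the definitions,
$$b_{i+1}\le y(v_{i+1})\le G_i.\tag{12}$$
If $b_i$ is finite, the first move $z$ of any response from $s_i$ satisfies $y(z)\le G(s_i,z)\le b_i$, by (5). Rule (4) then gives $y(v_{i+1})+\varepsilon G_i\le(1+\varepsilon)b_i$. Together with (12), this shows inductively that all $b_i$ are finite and
$$b_{i+1}\le b_i,\qquad G_i\le b_i+\frac{b_i-b_{i+1}}{\varepsilon}.\tag{13}$$

### D.1 A Bound from the Choice Rule

**Claim.** Let $\pi$ be a play of an admissible strategy from $s_i$, ending at $z$. Suppose that it shadows $[i,j]$ with loss $\ell=A+b_i-y(z)$ for some number $A$. Then
$$(1-\varepsilon)\,\ell\le A+(1+\varepsilon)(b_i-b_{j+1}).\tag{14}$$

*Proof.* We show that $z$ is a good candidate in (4) at $s_j$. The anchor of $\pi$ is $s_h$ for some $i\le h\le j$. Put
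$$\kappa=c(P[v_h,v_j])+\lambda(s_j)-\lambda(s_h)\ge0,\qquad \Lambda=\sum_{n=i}^h\lambda(s_n).$$
All positions of $\pi$ other than $s_i,\dots,s_h$ have pattern $\top$. Hence $c(\pi)\le\Lambda+e(\pi)$. The left side of (7) is at least $\Lambda+\kappa+e(s_j,z)$. Therefore,
$$\kappa+e(s_j,z)\le e(\pi)+\ell.\tag{15}$$

Let $Q$ be a complete open route from $s_j$. Let $Q^+$ be the open route from $s_h$ that follows the nodes of $P$ to $v_j$ and then those of $Q$. Since $z>v_j$, the two routes have the same nodes $u\ge z$. For each such node, (C1) gives
$$e(Q^+[v_h,u])\le\kappa+e(Q[v_j,u]).$$
By Definition 2, it follows that $g(s_j,z)\le g(s_h,z)+\kappa$. Using (15) and then (5),
$$G(s_j,z)\le e(s_j,z)+\kappa+g(s_h,z)\le\ell+e(\pi)+g(s_h,z)\le\ell+b_i.$$

Finally, $\sigma$ chose $v_{j+1}$ at $s_j$ when $z$ was available. By (12) and (4),
$$(1+\varepsilon)b_{j+1}\le y(z)+\varepsilon(\ell+b_i)=A+(1+\varepsilon)b_i-(1-\varepsilon)\ell.$$
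This is (14). ∎

### D.2 Bisection

If $m=0$, the first step of the given strategy shadows $[0,0]$ with loss zero. Assume $m\ge1$. Bisect $[0,m]$ recursively, splitting $[i,j]$ into $[i,n]$ and $[n,j]$ at $n=\lfloor(i+j)/2\rfloor$, until all intervals have length one. The resulting tree has at most $d$ levels.

For its intervals, define
$$\ell_{ij}=\frac{A_{ij}+(1+\varepsilon)(b_i-b_{j+1})}{1-\varepsilon},\qquad
A_{ij}=\begin{cases}(b_i-b_j)/\varepsilon,&j=i+1,\\ \ell_{in}+\ell_{nj},&\text{otherwise.}\end{cases}$$
We prove by induction on the tree that *every admissible strategy $\tau$ from $s_i$ has a play that shadows $[i,j]$ with loss $\ell_{ij}$.* By the Claim, it suffices to find a play ending at some $z$ that shadows $[i,j]$ with loss $A_{ij}+b_i-y(z)$.

**Base case: $j=i+1$.** Let $Q$ be the complete open play of $\tau$. By Definition 2 and (13), there is a node $u\ge v_j$ on $Q$ with
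$$c(s_i,v_j)+D(v_j,u)\le c(Q[v_i,u])+A_{ij}+b_i-y(u).$$
If $u>v_j$, then $c(s_j,u)\le D(v_j,u)$, so $Q[v_i,u]$ is the required play.

If $u=v_j$, extend $Q[v_i,u]$ by showing $o_j$ to $\tau$ and letting it take one step. This adds the same cost to both sides. The resulting play shadows $[i,j]$ with loss $A_{ij}+b_i-y(v_j)$. This is at most $\ell_{ij}$, since $y(v_j)\ge b_j\ge b_{j+1}$.

**Inductive step.** Apply the hypothesis for $[i,n]$ to $\tau$. It gives a play $\pi_1$, ending at $z_1>v_n$, with
$$c(P[v_i,v_n])+c(s_n,z_1)\le c(\pi_1)+\ell_{in}.\tag{16}$$
Extend $\pi_1$ to a complete play $\bar\pi$ of $\tau$, showing $o_h$ at $v_h$ for $n<h\le j$ and $\top$ at all other nodes. Let $Q$ be the route that steps from $s_n$ to $z_1$ and then follows $\bar\pi$. Its first step has finite cost by (16).

Let $\tau'$ be a response to $Q$ from $s_n$. Apply the hypothesis for $[n,j]$ to $\tau'$. It gives a play $\pi_2$, ending at $z_2>v_j$, with
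$$c(P[v_n,v_j])+c(s_j,z_2)\le c(\pi_2)+\ell_{nj}.$$
Extend $\pi_2$ by showing $\bot$ to $\tau'$ until it reaches a node $z\ge z_2$ of $Q$; possibly $z=z_2$. Call this play $\pi_2'$. By (C2),
$$c(P[v_n,v_j])+c(s_j,z)\le c(\pi_2')+\ell_{nj}.\tag{17}$$

The play $\pi_2'$ is compatible with $Q$. Indeed, each position of $\pi_2$ has pattern $\top$ or is some $s_h$ with $n\le h\le j$, and $Q$ has pattern $o_h$ whenever it visits such a $v_h$. The added positions are not on $Q$. Hence (6) gives
$$c(\pi_2')\le c(Q[v_n,z])+b_n-y(z).\tag{18}$$

Since $z>v_n$, the node $z$ lies on $\bar\pi$, at or after $z_1$. Let $\pi=\bar\pi[v_i,z]$. Then
$$c(Q[v_n,z])=c(s_n,z_1)+c(\pi)-c(\pi_1).$$
Adding (16), (17) and (18), and using $b_n\le b_i$, we get
$$c(P[v_i,v_j])+c(s_j,z)\le c(\pi)+A_{ij}+b_i-y(z).$$
Every position of $\pi$ has pattern $\top$ or is one of $s_i,\dots,s_j$, and $z>v_j$. Thus $\pi$ is the required play.

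### D.3 Summing the Losses

The terms $A_{ij}$ at the leaves sum to at most $b_0/\varepsilon$. The intervals on one level have disjoint interiors and distinct right endpoints. So, on each level,
$$\sum(b_i-b_{j+1})=\sum(b_i-b_j)+\sum(b_j-b_{j+1})\le2b_0.$$
Each term is divided by $1-\varepsilon$ at most $d$ times, and $(1-\varepsilon)^d\ge1/2$. Therefore,
$$\ell_{0m}\le2\Big(\frac1\varepsilon+2d(1+\varepsilon)\Big)b_0=(8d+2)\,b_0.\qquad∎$$

## Appendix E. Proof of Proposition 2

Assume that $b_0=y(s_0)$ is finite. Fix an environment. Let $P$ be the complete play of $\sigma$ in it, and let $Q$ be a cheapest complete route in it. Apply Proposition 1 to a response to $Q$, obtaining a play $\pi$ that ends at $z$.

Complete $\pi$ by showing $\top$ from $z$ on. Every pattern of the completed play is $\top$ or the actual pattern, so this play is compatible with $Q$. By (6) and nonnegativity of costs, $c(\pi)\le c(Q)+b_0$.

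By (13), the last step of $P$ satisfies
$$c(s_m,t)\le\lambda(s_m)+G_m\le c(s_m,z)+(1+2d)b_0.$$
Combining this with (7),
$$c(P)\le c(\pi)+(8d+2)b_0+(1+2d)b_0\le c(Q)+(10d+4)b_0.\qquad∎$$

## Appendix F. Proof of Theorem 1

**Regret.** Put $n=k+1$. A route has at most $n$ steps, so $\mu$ times its rounded cost lies between $c(\pi)$ and $c(\pi)+n\mu$. Hence the regret of any arena strategy differs by at most $n\mu$ from $\mu$ times its rounded regret. In particular, the optimal rounded regret $R_\mu$ satisfies $\mu R_\mu\le R^\circ+n\mu$.

If $n\mu\ge R^\circ/(4K+2)$, then $2R_\mu\le B$, and Lemma 2 makes $y(s_0)$ finite. So the loop stops with $\mu=1$ or with $n\mu<R^\circ/(2K+1)$.

By Lemma 2 and Proposition 2, the rounded regret of $\sigma$ is at most $2KR_\mu$. If $\mu=1$, its arena regret is at most $2KR^\circ$. Otherwise it is at most
$$2K\mu R_\mu+n\mu\le2KR^\circ+(2K+1)n\mu\le(2K+1)R^\circ.$$
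By Lemma 1, the returned strategy is winning, follows $\mathcal S$, and has regret at most
$$(2K+2)R_{\mathcal S}=(20\lceil\log_2k\rceil+30)R_{\mathcal S}.$$

**Running time.** The arena is built by shortest-path searches in the product. The loop has $O(1+\log(1+R^\circ))$ rounds, which is polynomial in the input size.

To compute $g(a,z)$, put $f_z(t)=D(z,t)$. For $u<t$, put
$$f_z(u)=\min\Big\{D(z,u)+y(u),\ \max_{u'}\big[f_z(u')-c((u,\top),u')\big]\Big\},$$
omitting the first term when $u<z$. Then
$$g(a,z)=\max\Big\{y(z),\ \max_u\big[f_z(u)-e(a,u)\big]\Big\}.$$
Both maxima over nodes range over steps of finite cost.

If there are $M$ positions, the tables $U$ and $V$ have $O(BM^2k)$ entries. Each takes $O(Mk)$ operations on integers of polynomial length. Since $B=O(kd)$, the total time is polynomial. ∎

## Appendix G. Proof of Corollary 1

By Theorem 1, it suffices to construct a schedule with $R_{\mathcal S}=R$. If the list constructed below is empty, a shortest certain path is optimal.

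Take an optimal strategy that stops at its first accepting state. Suppose that none of its runs returns to an unknown region after visiting another one, before acceptance. Then it learns nothing between its first and last visits to the same unknown product state, so we can delete these loops. We verify this property in both cases, and show that the visits occur in a fixed order. Cutting at all these visits then satisfies Definition 1.

*Case 1.* List the useful states with unknown regions in an order consistent with reachability. A winning strategy visits only useful states before acceptance. Both properties follow from the definition of an ordered instance.

*Case 2.* Take the two-state automaton for $\lozenge\,\mathsf{target}$, so non-accepting product states can be identified with regions. Let $H(x)$ be the distance from $x$ to a target using certain transitions. List the non-target unknown regions with finite $H$, in order of decreasing $H$.

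No run contains a cycle through two unknown regions, because deleting it would save more than $R$.

Suppose that a run visits an unknown region $x'$. Keep the patterns seen before its first visit, and give all other unknown regions the pattern $\bot$. The strategy still reaches $x'$, and afterwards uses only certain transitions. So $H(x')$ is finite, and the remaining cost is at least $H(x')$.

If another unknown region $x$ was visited earlier, the cost paid from $x$ on exceeds $R+H(x')$. A certain path from $x$ shows that this cost is at most $H(x)+R$. Hence $H(x')<H(x)$, as required. ∎

## Appendix H. Proof of Theorem 2

### H.1 Acyclic Maps

Runs in an acyclic map have at most $|X|$ steps. The worst regret of a run can be found by enumerating the environments consistent with it. A depth-first evaluation of the game tree therefore uses polynomial space.

For hardness, we reduce from the truth of quantified Boolean formulas in conjunctive normal form with three literals per clause, which is PSPACE-complete [13].

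*The track.* From $x_0$, a transition of cost 1 enters a series of gadgets: first one per variable, in quantifier order, and then one per clause. A variable gadget has two parallel branches, true and false. A clause gadget has three, one per literal occurrence. All branches are directed paths of the same, sufficiently large, polynomial length. The first transition of a branch costs 0, and the others cost 1. A final transition of cost 2 leads to the target.

All track transitions are certain, except the first transition of the true branch of each universal variable. All complete paths along the track have the same cost $N$.

*The wires.* A *wire* is a zero-cost path from $x_0$ to the target. It begins with a certain transition to its own *trap*. The trap has a certain transition of cost $3N$ to the target, and the wire leaves it by an uncertain transition.

The wire then passes through some *gates*. A gate is an interior region of a branch, used by no other wire. The wire leaves it by an uncertain transition to a new known region. From that region, the wire continues, and there is also an exit to the target of cost 1. We subdivide the exit to avoid parallel transitions.

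We add the following wires.

- For each literal occurrence, one wire passes a gate on the variable branch that makes the literal true. It then passes gates on the two *other* branches of its clause, in increasing branch order. None of these gates is the first interior region of its branch.
- For each universal variable, one wire goes from its trap to the entrance of the gadget. It then takes the first transition of the true branch, whose endpoint is its gate.

The map is acyclic, and its zero-cost paths from $x_0$ to the target are exactly the wires.

*Suppose that the formula is true.* The agent follows the track. At a universal variable, it takes the true branch exactly when that branch is available. It chooses the existential values by a winning strategy for the formula, and in each clause it takes the branch of a true literal.

If it finds a gate open, it exits with total cost at most $N-1$. Otherwise it pays $N$, and it has seen a missing transition on every wire, so $\mathrm{opt}(T)\ge1$. Hence $R\le N-1$.

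*Suppose that the formula is false.* Given a strategy, close every trap and gate that it visits. Make each universal true branch available according to a falsifying strategy. Let all unvisited regions have pattern $\top$.

Entering a trap gives regret at least $2N$. Otherwise the agent follows the track and pays $N$. If it declines an available true branch of a universal variable, that variable's wire is intact. If it never does so, some clause is false, and the wire of the occurrence chosen in that clause is intact. In both cases $\mathrm{opt}(T)=0$. Hence $R\ge N$.

### H.2 General Directed Maps

Given a digraph with distinct vertices $p_1,p_2,p_3,p_4$, it is NP-complete to decide whether it has vertex-disjoint paths from $p_1$ to $p_2$ and from $p_3$ to $p_4$ [14].

Subdivide each arc by a new region, making the second half of the arc uncertain. Let $x_0=p_1$, and add:

- a certain *bridge* from $p_2$ to $p_3$, of cost $N$;
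- a certain transition from $p_4$ to a new region $z$, and an uncertain one from $z$ to the target;
- a certain transition from $x_0$ to the target, of cost $2N$;
- certain transitions from all other non-target regions back to $x_0$.

All unspecified costs are 1. Let $\nu=|X|$.

*Suppose that the disjoint paths exist.* Consider the two environments in which exactly their arcs are present, and which differ only at $z$. The agent can reach $z$ only over the bridge, so it behaves identically in both until it crosses.

If it never crosses, it pays at least $2N$ in the environment with $\mathrm{opt}(T)\le N+\nu$. If it crosses, it pays at least $3N$ in the environment with $\mathrm{opt}(T)=2N$. So $R\ge N-\nu$.

*Suppose that they do not exist.* Then no simple path from $x_0$ to the target uses the bridge. The agent explores the regions reachable by unit-cost transitions, returning to $x_0$ as needed, at total cost at most $\nu^2$. If it does not reach the target, then $\mathrm{opt}(T)=2N$, and it takes the direct transition. So $R\le\nu^2$.

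Taking $N$ to be a sufficiently large power of $\nu$ proves the claim. ∎
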